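\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\renewcommand{\abstractname}{}

\begin{document}

\title{Polynomial-Time Bayesian Verification of Rare Failures\\ in Bounded Missions with Independent Uncertain Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract -- Robots on critical missions learn their Markov models from limited data, and must then show that a catastrophic failure is very unlikely. The Bayesian measure of this risk is the failure probability averaged over the posterior. Model checking at the posterior means can understate it by an exponential factor, and sampling the posterior can take exponentially many draws. We prove that it can be approximated to any relative error by a randomised polynomial-time algorithm, however many parameters are uncertain. We assume that the parameters of different states are independent and that the mission has a deadline. The running time is polynomial in the size of the model and in the number of steps to the deadline (in continuous time, the deadline multiplied by a bound on the exit rates). Our first estimator is unbiased in discrete time and uses only posterior means. Our second handles random intervals, and so approximates an upper bound that holds for a whole set of priors. We also prove, in discrete time, that approximation is NP-hard for exponentially long missions, for dependent pairs of states, for the complementary probability, and for the exact worst case over sets of priors.}
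\end{abstract}

\section{Introduction}

An autonomous robot that inspects a subsea structure or a nuclear site has to judge for itself whether the rest of its mission is safe. Probabilistic model checking supports this judgement by computing the probability that a Markov model of the mission reaches a failure state~\cite{baier}. The rates of that model are seldom known. They come from expert opinion and a modest number of observations, while the failure probabilities to be established can be extremely small.

Zhao, Gerasimou, Calinescu, Imrie, Robu and Flynn~\cite{zhao} address this problem with Bayesian learning. Their BIPP and IPSP estimators bound the posterior mean of each rate over a set of priors, and the resulting intervals are passed to a model checker. They observe that estimation errors can be amplified by nonlinear models, and they list scalability in the number of unknown parameters among the limitations of their framework.

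Behind that framework lies a more basic question: can the posterior probability of failure itself be computed efficiently? This probability is an integral with one dimension for each uncertain rate, and it is not determined by the posterior means. Sampling the rates gives a small \emph{additive} error, which says little about a risk of $10^{-9}$. For a small \emph{relative} error one must account for the unlikely combinations of rates that carry most of the risk. Nor can the rates be averaged out one step at a time, because a run that returns to a state meets the same unknown rates again.

In this paper, we show that a small relative error is achievable in randomised polynomial time. The model may have any graph and any number of uncertain parameters. We require independence between the parameters of different states, and the running time is polynomial in the length of the mission, as it is for standard transient analysis with known rates. Under the same assumptions, we extend the result to models with random intervals. This gives an upper bound on the risk under partial prior knowledge. To the best of our knowledge, no polynomial-time relative-error guarantee was known for either problem. The second contains two-terminal network reliability, whose approximability was settled only recently by Feng, Fu and Guo~\cite{ffg}, and our proofs build on ideas from their work.

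Section~\ref{sec:framework} presents the two estimators and their guarantees. Section~\ref{sec:results} shows how simpler methods fail, and proves limits on relaxing our assumptions. Section~\ref{sec:discussion} discusses earlier work, and Section~\ref{sec:methods} contains the proofs.

\section{Bayesian verification framework}\label{sec:framework}

\subsection{Posterior probability of failure}

Consider a continuous-time Markov chain (CTMC) with a set $S$ of $n$ states, an initial state $s$, and an absorbing failure state $d\ne s$. If $k$ transitions from $x$ to $y$ are observed during a total time $t$ spent in $x$, the rate $\lambda_{xy}$ contributes the factor $\lambda_{xy}^k e^{-\lambda_{xy}t}$ to the likelihood. Independent priors therefore give independent posteriors. The posterior probability of failure before a deadline $T$ is
\begin{equation}\label{eq:risk}
\mathrm{Risk}=\E\bigl[\Pr\nolimits_\lambda(\text{reach $d$ from $s$ within time $T$})\bigr],
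\end{equation}
where $\lambda$ is drawn from the posterior. We first study a general discrete-time model, and return to~\eqref{eq:risk} in Section~\ref{sec:ct}.

\begin{definition}\label{def:model}
An uncertain Markov model on $S$ is a family $\omega=(\omega_x)_{x\in S}$ of independent random rows. Each row $\omega_x$ is a non-empty compact set of probability vectors on $S$. We write $P_x$ for its law, $P$ for the product of these laws, and
\[
\omega_x(y)=\max_{r\in\omega_x}r(y),\qquad p(x,y)=\E\,\omega_x(y).
\]
The model is precise if every row consists of a single vector.
\end{definition}

The rows are drawn once and stay fixed throughout the mission. Whenever the run is in state $x$, a scheduler that knows $\omega$ and the past selects a vector from $\omega_x$, and the next state is drawn from that vector. A precise model is thus a Markov chain with a random transition matrix. Entries within a row may be dependent in any way.

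\begin{definition}
For $x,y\in S$ and an integer $\tau\ge0$, let $h_\omega(x,y,\tau)$ be the largest probability, over all schedulers, that a run from $x$ visits $y$ within $\tau$ steps. Let $Z(x,y,\tau)=\E h_\omega(x,y,\tau)$.
\end{definition}

The value $h_\omega$ is computed by the usual backward recursion. Our goal is its average $Z(s,d,H)$, for a horizon $H\ge1$. For $\varepsilon,\delta\in(0,1)$, an \emph{$(\varepsilon,\delta)$-approximation} of a number $Z$ is a random $\widehat Z$ with $\Pr(|\widehat Z-Z|>\varepsilon Z)\le\delta$. As in~\cite{ffg}, running times count arithmetic operations and uniform random draws at unit cost.

\subsection{Particle estimator for precise priors}

Suppose that the model is precise. A \emph{history} is an initial segment $\xi=(x_0,\dots,x_i)$ of a run from $s$ that has positive probability. Let $R(\xi)$ be the set of states that it visits, and let
\[
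\widehat\omega_\xi(a,y)=\E[\omega_a(y)\mid\xi]
\]
be the posterior mean obtained by treating $\xi$ as additional data. This mean depends only on the transitions out of $a$ in $\xi$. For a Dirichlet row it is the familiar ratio of updated counts.

We add an index $*$, with the convention $\omega_a(*)=p(a,*)=\one\{a=d\}$, and define the \emph{scores}
\begin{equation}\label{eq:score}
g_y(\xi)=\sum_{a\in R(\xi)}\widehat\omega_\xi(a,y),\qquad y\in S\cup\{*\}.
\end{equation}
Thus $g_y$ measures how easily $y$ can be entered from the states visited so far, and $g_*$ indicates that the failure has occurred.

The estimator maintains a weighted collection $\eta_i$ of histories with $i$ steps. We write $\eta_i(g)$ for the weighted sum of a function $g$. Initially, $\eta_0$ consists of the history $(s)$ with weight one. Given a number $M$ of particles, for $i=0,\dots,H-1$ it proceeds as follows.
\begin{enumerate}
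\item Let $\rho(\xi)$ be the average of $g_y(\xi)/\eta_i(g_y)$ over the indices $y$ with $\eta_i(g_y)>0$.
\item Draw $M$ histories independently from the probability distribution $\rho\,\eta_i$.
\item For each drawn history $\xi=(x_0,\dots,x_i)$ and each $y\in S$, put the extension $(\xi,y)$ into $\eta_{i+1}$ with weight $\widehat\omega_\xi(x_i,y)/(M\rho(\xi))$. Omit extensions of weight zero.
\end{enumerate}
The output is $\widehat Z=\eta_H(g_*)$.

\begin{theorem}\label{thm:particle}
For every precise model with independent rows and every $M\ge16n^9H^3$, the particle estimator satisfies
\[
\E\widehat Z=Z(s,d,H),\qquad \Var\widehat Z\le\frac{16n^9H^3}{M}\,Z(s,d,H)^2 .
\]
It uses $O(Mn^3H)$ operations and evaluations of posterior means. Hence an $(\varepsilon,\delta)$-approximation of $Z(s,d,H)$ needs only a number of these that is polynomial in $n$, $H$, $1/\varepsilon$ and $\log(1/\delta)$.
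\end{theorem}

\noindent The bound depends neither on the laws of the rows nor on how rare the failure is. Theorem~\ref{thm:particle} is proved in Section~\ref{sec:particleproof}.

\subsection{Mixture estimator for partial priors}

When the rows are sets, the worst scheduler depends on rows that the run has not yet visited, so histories cannot be simulated from posterior means. We sample whole models instead. Let
\begin{equation}\label{eq:W}
\mathcal I=\{(y,\tau):0\le\tau\le H,\ Z(y,d,\tau)>0\},\qquad
W(\omega)=\sum_{(y,\tau)\in\mathcal I}\frac{h_\omega(y,d,\tau)}{Z(y,d,\tau)} .
\end{equation}
The measure $WP$ gives equal mass to the explanations of a failure from each state and within each deadline. Our second estimator samples an approximation of this mixture by changing one row at a time. It learns the unknown denominators in order of increasing $\tau$.

\begin{theorem}\label{thm:mixture}
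Consider an uncertain Markov model with independent rows, each taking finitely many values. Suppose that the following operations are available:
\begin{enumerate}
\item[(i)] evaluating $p(x,y)$ for $y\ne x$;
\item[(ii)] sampling from $P_x$, and from the law with density $\omega_x(y)/p(x,y)$ relative to $P_x$ when $y\neq x$ and $p(x,y)>0$;
\item[(iii)] maximising a linear function over a sampled row.
\end{enumerate}
Then an $(\varepsilon,\delta)$-approximation of $Z(s,d,H)$ can be computed with a number of operations polynomial in $n$, $H$, $1/\varepsilon$ and $\log(1/\delta)$.
\end{theorem}

\noindent The bound does not depend on the number of values that a row can take. Theorem~\ref{thm:mixture} is proved in Section~\ref{sec:mixtureproof}.

\subsection{Verification in continuous time}\label{sec:ct}

\begin{corollary}\label{cor:precise}
Suppose that the rates of a CTMC have independent posteriors whose moments can be evaluated, and that all exit rates are almost surely at most $q$. Let $r_{\min}$ be the smallest positive posterior mean of a rate. Then an $(\varepsilon,\delta)$-approximation of $\mathrm{Risk}$ can be computed in time polynomial in $n$, $qT$, $\log(2+1/(r_{\min}T))$, $1/\varepsilon$ and $\log(1/\delta)$.
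\end{corollary}

Partial prior knowledge, such as that used by BIPP and IPSP, leads to a \emph{set} of posteriors for each rate. We summarise such a set by a probability box~\cite{ferson}. Choose levels $0=a_0<\dots<a_m=1$ and closed bounded intervals $I_1,\dots,I_m\subseteq[0,\infty)$, such that $I_k$ contains the $a$-quantile of every posterior in the set for all $a\in(a_{k-1},a_k)$. We say that the random interval equal to $I_k$ with probability $a_k-a_{k-1}$ \emph{encloses} the set.

Once an interval has been drawn for every rate, we have an interval CTMC. Let $V_\tau(x)$ be its largest probability of reaching $d$ from $x$ within time $\tau$, when the rate of each transition may be changed within its interval at any moment. By~\cite{miller}, $V$ is the solution of
\begin{equation}\label{eq:ode}
V_0=\one_d,\qquad \frac{\mathrm d}{\mathrm d\tau}V_\tau(x)=\max_{r}\sum_{y\ne x}r_y\bigl(V_\tau(y)-V_\tau(x)\bigr),
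\end{equation}
where $r_y$ ranges over the interval of the transition from $x$ to $y$. Put $\mathrm{Risk}^+=\E V_T(s)$.

\begin{corollary}\label{cor:robust}
Suppose that the rates have independent random intervals, given as finite lists of rational intervals and probabilities, and that $q$ bounds all exit rates allowed by these intervals. A fixed number of the rates may be shared by arbitrarily many transitions; each other rate labels one transition.
\begin{enumerate}
\item[(a)] An $(\varepsilon,\delta)$-approximation of $\mathrm{Risk}^+$ can be computed in time polynomial in the input length, $qT$, $1/\varepsilon$ and $\log(1/\delta)$.
\item[(b)] If the intervals enclose given sets of posteriors, then $\mathrm{Risk}\le\mathrm{Risk}^+$ for every choice of independent posteriors from these sets. Equality holds when all the intervals are points.
\end{enumerate}
\end{corollary}

\noindent Both corollaries are proved in Section~\ref{sec:ctproof}.

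Two further cases reduce to these with a controlled additive error. First, unbounded posteriors can be truncated, which changes $\mathrm{Risk}$ by at most the total probability of the discarded tails. For gamma posteriors, this decreases exponentially with the truncation level. Second, suppose that the expected time to absorption is at most $T_0$ from every state and for every admissible choice of rates. Then the probability of \emph{ever} failing exceeds that of failing by time $2kT_0$ by at most $2^{-k}$, by Markov's inequality applied $k$ times.

\section{Results: Rare failures and limits of tractability}\label{sec:results}

\subsection{A system with layered protection}

Consider a system with $k$ layers of protection. A fault at layer $i$ penetrates it with known rate $1$, and is removed for good with an uncertain rate $\lambda_i$. The system fails if all layers are penetrated, which has probability $\prod_i(1+\lambda_i)^{-1}$. Suppose that the $\lambda_i$ are independent, and that each equals $1$ or $9$ with posterior probability $\frac12$. The posterior probability of failure is then $(3/10)^k$. Three natural methods behave as follows.
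\begin{itemize}
\item Model checking at the posterior means returns $6^{-k}$, which understates the risk by the factor $1.8^k$.
\item Averaging the model checker's results over posterior samples is unbiased, but one sample has relative variance $(13/9)^k-1$.
\item Maximising over a box of rates, and adding the posterior probability outside the box, gives a valid bound. That bound is at least $2^{-k}$, and so overstates the risk by at least $(5/3)^k$.
\end{itemize}
By Jensen's inequality, the first two gaps are exponential for any non-degenerate common posterior with finite mean, including a gamma posterior. Imposing the deadline $T=k$ reduces the failure probability in the two-point example by at most a factor of two, for every value of the rates. All three gaps therefore persist with $qT=10k$, where Corollary~\ref{cor:precise} applies. The example has a product formula only because no state is revisited. The corollary applies equally when repairs return the fault to earlier layers.

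\subsection{Limits of tractability}

\begin{theorem}\label{thm:hard}
For precise discrete-time models whose laws are given as finite lists of rational vectors and probabilities, it is NP-hard to approximate each of the following within any constant factor:
\begin{enumerate}
\item[(a)] $Z(s,d,H)$, when $H$ is written in binary or is infinite;
\item[(b)] the survival probability $1-Z(s,d,H)$;
\item[(c)] $Z(s,d,H)$, when dependence is allowed within disjoint pairs of rows;
\item[(d)] the maximum of $Z(s,d,H)$ when each $P_x$ is chosen from a given finite set of laws.
\end{enumerate}
In (b)--(d), $H$ is written in unary. In (a), (b) and (d), the rows are independent.
\end{theorem}

\noindent Theorem~\ref{thm:hard} is proved in Section~\ref{sec:hardproof}. Part (b) shows an asymmetry: a small probability of reaching a state can be approximated, but a small probability of avoiding it cannot, unless $\mathrm{NP}=\mathrm{RP}$. Safety requirements concern the former. Part (d) is the reason for using the upper bound $\mathrm{Risk}^+$ for general sets of priors.

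\section{Discussion \& Conclusions}\label{sec:discussion}

Earlier work on verification with learnt parameters propagates intervals for posterior means~\cite{zhao} or confidence intervals~\cite{fact}, or estimates how probable it is that the parameters satisfy a requirement~\cite{badings,molyneux}. The complexity results of Junges et al.~\cite{junges} concern the existence of suitable parameter values. These works do not give a polynomial-time relative approximation of~\eqref{eq:risk}. In rare-event simulation, failure biasing achieves bounded relative error for a fixed model as its known failure rates tend to zero~\cite{shah}, and importance splitting depends on a well-chosen score~\cite{jegourel}. Theorem~\ref{thm:particle} provides scores that work for every precise model of Definition~\ref{def:model}.

The closest result is the approximation scheme of Feng, Fu and Guo~\cite{ffg} for two-terminal reliability, which Chen and Liu~\cite{chenliu} have also obtained through matroids. Reliability is the case of Theorem~\ref{thm:mixture} in which $H=n-1$ and $\omega_x$ offers a sure move along each open arc leaving $x$, together with a self-loop. In particular, exact computation of $Z$ is \#P-hard~\cite{valiant}. For that case, their algorithms are much faster than ours.

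We owe two ideas to their work. Combining a last-exit decomposition with a martingale over reused samples is the basis of their current algorithm. Their first version used Markov chains and annealing, following the learnt weights of Jerrum, Sinclair and Vigoda~\cite{jsv}, and the mixture~\eqref{eq:W} follows that approach. We also use standard tools: particle approximations~\cite{delmoral}, mixtures of proposals~\cite{veach}, resampling along a decision tree~\cite{osss}, flow arguments~\cite{sinclair}, bounded perturbation of a Poincar\'e inequality~\cite{hs}, and minorisation of the independence sampler~\cite{mt}.

Three features of our problem need additional arguments. The failure probability is not monotone in the parameters, so the correlation inequalities of percolation are unavailable; Lemma~\ref{lem:triangle} replaces them. A run learns about the rows that it revisits; the scores~\eqref{eq:score} account for this. Finally, a scheduler trades time against probability using its knowledge of all the rows; Proposition~\ref{prop:order} handles this by an exploration with two parameters, steered by a failing run.

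The results have limitations. The polynomials have high degree, and we have neither optimised nor implemented the estimators, so we make no claim about on-board performance. The running time is polynomial in the explicit number of states, and composing many components will generally create shared rates that violate our assumptions. The bound $\mathrm{Risk}^+$ can exceed the worst case over the enclosed priors. Finally, Theorem~\ref{thm:hard} uses discrete laws, and leaves open whether the dependence on $qT$ can be removed for gamma posteriors.

\section{Methods}\label{sec:methods}

\subsection{Preliminary results.}

For $B\subseteq S$, let $h^B_\omega(x,y,\tau)$ be the largest probability that a run from $x$ first visits $y$ within $\tau$ steps, with all earlier states in $B$. Thus $h^S_\omega=h_\omega$ and $h^B_\omega(x,x,\tau)=1$. We omit $\omega$ when it is clear. The following facts are immediate.
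\begin{enumerate}
\item[(H1)] $h^B(x,y,\tau)$ is non-decreasing in $B$ and $\tau$, and depends only on the rows in $B\setminus\{y\}$.
\item[(H2)] Concatenating schedulers gives $h^B(x,y,i)\,h^B(y,z,\tau)\le h^B(x,z,i+\tau)$. For $a\in B$ we have $\omega_a(y)\le h^B(a,y,1)$, with equality if $y\ne a$.
\item[(H3)] Under any scheduler, a run from $s$ is outside a set $A$ at some time up to $j$ with probability at most $\sum_{z\notin A}h^A(s,z,j)$.
\end{enumerate}

In this subsection, $s$ may be any state. A \emph{greedy $j$-step} enlarges a set $A\ne S$ by a state $y\notin A$ that maximises $h^A(s,y,j)$, with ties broken in a fixed order. By (H1), this choice reads only the rows in $A$. Hence a set $B(\omega)$ built from $\emptyset$ by a prescribed sequence of greedy steps is a \emph{stopping set}: for every $A$, the event $\{B(\omega)=A\}$ depends only on the rows in $A$.

\begin{lemma}\label{lem:triangle}
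For all states $s,y,z$ and all $i,\tau\ge0$,
\[
Z(s,y,i)\,Z(y,z,\tau)\le n^2\,Z(s,z,i+\tau).
\]
\end{lemma}

\begin{proof}
Let $\omega$ and $\omega'$ be independent with law $P$. List the states as $v_1,\dots,v_n$ by greedy $i$-steps in $\omega$. Put $B_k=\{v_1,\dots,v_{k-1}\}$, and let $m$ be the position of $y$ in the list. For $k\le m$ we have $y\notin B_k$, so (H3) and the greedy choice give
\begin{equation}\label{eq:tri1}
h_\omega(s,y,i)\le n\,h^{B_k}_\omega(s,v_k,i).
\end{equation}
On any path from $y$ to $z$, the state that comes first in the list is some $v_k$ with $k\le m$, and the path avoids $B_k$. Restarting the run at its first visit to $v_k$ gives
\begin{equation}\label{eq:tri2}
h_{\omega'}(y,z,\tau)\le\sum_{k\le m}h^{S\setminus B_k}_{\omega'}(v_k,z,\tau).
\end{equation}
Let $\widetilde\omega^k$ agree with $\omega$ on $B_k$ and with $\omega'$ elsewhere. Since $B_k$ is a stopping set, $\widetilde\omega^k$ has law $P$. Multiplying~\eqref{eq:tri2} by $h_\omega(s,y,i)$, and using \eqref{eq:tri1}, (H1) and (H2), we obtain
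\[
h_\omega(s,y,i)\,h_{\omega'}(y,z,\tau)\le n\sum_{k=1}^n h_{\widetilde\omega^k}(s,z,i+\tau).
\]
Taking expectations completes the proof.
\end{proof}

\subsection{Particle estimator proofs.}\label{sec:particleproof}

Let $\xi_j$ be the history of the first $j$ steps of a run from $s$, with $\omega$ drawn from $P$. Put $u_{j,z}=\E g_z(\xi_j)$ for $z\in S\cup\{*\}$. By the tower property, and because the probability of reaching $b$ does not involve row $b$,
\begin{equation}\label{eq:u}
u_{j,z}=\sum_{b\in S}\E\bigl[\one\{b\in R(\xi_j)\}\,\omega_b(z)\bigr]=\sum_{b\in S}Z(s,b,j)\,p(b,z).
\end{equation}
In particular, $u_{j,z}$ is non-decreasing in $j$, and $u_{H,*}=Z(s,d,H)$. The next result says that the present scores control all future scores, with only a polynomial loss.

\begin{proposition}\label{prop:predict}
Let $i<j\le H$ and $z\in S\cup\{*\}$. There are constants $c_y\ge0$, $y\in S\cup\{*\}$, such that
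\[
\E[g_z(\xi_j)\mid\xi_i]\le\sum_y c_y\,g_y(\xi_i)
\qquad\text{and}\qquad
\sum_y c_y\,u_{i,y}\le 2Hn^4\,u_{j,z}.
\]
\end{proposition}

\begin{proof}
Condition on $\xi_i=\xi$ and write $R=R(\xi)$. The likelihood of $\xi$ factorises over the rows. So the rows remain independent, and those outside $R$ keep their original laws. As in~\eqref{eq:u},
\[
\E[g_z(\xi_j)\mid\xi]=g_z(\xi)+\sum_{b\notin R}\Pr\bigl(b\in R(\xi_j)\mid\xi\bigr)\,p(b,z).
\]
The run is in $R$ at time $i$. If it first reaches $b\notin R$ by time $j$, then its last visit to $R$ before that occurs at one of the times $i,\dots,j-1$. Given $\omega$ and $\xi$, the probability of reaching $b$ by time $j$ is therefore at most
\[
H\sum_{a\in R}\sum_{y\notin R}\omega_a(y)\,h^{S\setminus R}_\omega(y,b,j-i-1).
\]
The two factors in each term depend on disjoint sets of rows. Averaging over $\omega$ given $\xi$ yields
\[
\Pr\bigl(b\in R(\xi_j)\mid\xi\bigr)\le H\sum_{y\in S}g_y(\xi)\,Z(y,b,j-i-1).
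\]
The first claim thus holds with $c_*=\one\{z=*\}$ and
\[
c_y=\one\{y=z\}+H\sum_{b\in S}Z(y,b,j-i-1)\,p(b,z),\qquad y\in S.
\]
For $a,y\in S$, (H1) and (H2) give $Z(s,a,i)\,p(a,y)=\E[h(s,a,i)\,\omega_a(y)]\le Z(s,y,i+1)$. So $u_{i,y}\le nZ(s,y,i+1)$, and Lemma~\ref{lem:triangle} gives
\[
u_{i,y}\,Z(y,b,j-i-1)\le n^3Z(s,b,j).
\]
Multiplying by $p(b,z)$, summing over $y$ and $b$, and using~\eqref{eq:u}, we get $\sum_yc_yu_{i,y}\le(1+Hn^4)\,u_{j,z}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:particle}}]
Since $\sum_{y\in S}g_y(\xi)=|R(\xi)|\ge1$, the function $\rho$ is positive on the support of $\eta_i$. Also $\eta_i(\rho)=1$, so the algorithm is well defined. We show by induction on $j$ that, for all $z\in S\cup\{*\}$,
\begin{equation}\label{eq:induct}
\E\eta_j(g_z)=u_{j,z},\qquad \Var\eta_j(g_z)\le\frac{16n^9H^3}{M}\,u_{j,z}^2 .
\end{equation}
This is clear for $j=0$. Fix $j\ge1$ and $z$, and put $f_i(\xi)=\E[g_z(\xi_j)\mid\xi_i=\xi]$. The next state after a history $\xi=(x_0,\dots,x_i)$ has law $\widehat\omega_\xi(x_i,\cdot)$. So if $\xi^1,\dots,\xi^M$ are the histories drawn in round $i<j$, then
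\[
\eta_{i+1}(f_{i+1})=\frac1M\sum_{m=1}^M\frac{f_i(\xi^m)}{\rho(\xi^m)} .
\]
Given the earlier rounds, this has mean $\eta_i(f_i)$ and variance at most $\eta_i(f_i^2/\rho)/M$. Hence $(\eta_i(f_i))_{i\le j}$ is a martingale that starts at $u_{j,z}$ and ends at $\eta_j(g_z)$. This proves the first part of~\eqref{eq:induct}.

Take the constants $c_y$ from Proposition~\ref{prop:predict}, and put $L=\sum_yc_y\,\eta_i(g_y)$. On the support of $\eta_i$ we have $g_y\le(n+1)\,\eta_i(g_y)\,\rho$ for every $y$. So $f_i/\rho\le(n+1)L$ there. Since also $\eta_i(f_i)\le L$, we obtain
\[
\eta_i(f_i^2/\rho)\le2nL^2 .
\]
The induction hypothesis and $M\ge16n^9H^3$ give $\E[\eta_i(g_y)^2]\le2u_{i,y}^2$. By Minkowski's inequality,
\[
\E L^2\le2\Bigl(\sum_yc_yu_{i,y}\Bigr)^2\le8H^2n^8\,u_{j,z}^2 .
\]
Each of the at most $H$ martingale increments therefore has variance at most $16n^9H^2u_{j,z}^2/M$. This proves~\eqref{eq:induct}, and the case $(j,z)=(H,*)$ gives the stated mean and variance.

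Each round handles at most $nM$ histories. Storing a history as its current state and its table of transition counts, we need $O(n^2)$ operations and posterior means for each. Finally, take $M=\lceil64n^9H^3/\varepsilon^2\rceil$. By Chebyshev's inequality, one run has relative error at most $\varepsilon$ with probability at least $3/4$. The median of $O(1+\log(1/\delta))$ independent runs is then an $(\varepsilon,\delta)$-approximation.
\end{proof}

\subsection{Mixture estimator proofs.}\label{sec:mixtureproof}

The main step is to turn a model drawn conditionally on failure into a fresh model, one row at a time, without passing through regions to which the mixture gives little mass.

\begin{proposition}\label{prop:order}
Let $(s,\tau)$ be any pair in $\mathcal I$, and let $\omega$ have density $h_\omega(s,d,\tau)/Z(s,d,\tau)$ relative to $P$. There is a random ordering of $S$, defined jointly with $\omega$, with the following property. Let $\omega'$ have law $P$ and be independent of both. Let $\omega^k$ agree with $\omega'$ on the first $k$ states and with $\omega$ elsewhere. Then, for all $0\le k\le n$ and all functions $F\ge0$,
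\[
\E F(\omega^k)\le n^5(H+1)^2\,\E_P[WF].
\]
\end{proposition}

\begin{proof}
Draw $\omega$ from $P$, and let $X_0=s,X_1,\dots,X_\tau$ be a run under a scheduler that attains $h_\omega(s,d,\tau)$. Let $J$ be the time of its first visit to $d$, with $J=\infty$ if there is none. Conditionally on $J\le\tau$, the model $\omega$ has the required law. We construct the ordering on this event, and impose the conditioning only at the end. The case $k=0$ holds because $h_\omega(s,d,\tau)/Z(s,d,\tau)\le W(\omega)$, so we consider $k\ge1$.

\medskip\noindent\emph{Step 1: closed sets.}
Call a set $A$ \emph{$(j,\theta)$-closed} if $h^A(s,y,j)<\theta$ for all $y\notin A$. The set $S$ is closed, and by (H1) so is any intersection of closed sets. The smallest closed set is therefore
\[
C(j,\theta)=\{y:b_j(y)\ge\theta\},\qquad\text{where}\quad b_j(y)=\min_{A\not\ni y}\ \max_{z\notin A}\ h^A(s,z,j).
\]
It grows when $j$ increases or $\theta$ decreases. We use the following property.
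\begin{enumerate}
\item[(G)] If $A\subsetneq C(j,\theta)$, then a greedy $j$-step adds a state $y\in C(j,\theta)$ with $h^A(s,y,j)\ge\theta$.
\end{enumerate}
Indeed, $A$ is not closed, so the added state satisfies the inequality. By (H1), it then cannot lie outside the closed set $C(j,\theta)$.

Put
\[
\theta_j=\min_{i\le j}b_i(X_i),\qquad C_j=C(j,\theta_j),\qquad C_{-1}=\emptyset .
\]
The sets $C_j$ increase with $j$, and $C_j$ contains $X_0,\dots,X_j$. By (H3), $\Pr_\omega(X_i\notin C(i,\theta))\le n\theta$. If $b_i(X_i)\le c$, then $X_i\notin C(i,\theta)$ for every $\theta>c$. A union bound over $i$ thus gives
\begin{equation}\label{eq:level}
\Pr\nolimits_\omega(\theta_j\le c)\le(H+1)\,n\,c\qquad(c\ge0).
\end{equation}

\medskip\noindent\emph{Step 2: the ordering.}
List the states in phases $j=0,\dots,J$. Phase $j$ uses greedy $j$-steps to enlarge $C_{j-1}$ to $C_j$, which is possible by (G). The last phase continues with greedy $J$-steps until all states are listed.

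Let $A$ be the set of the first $k$ states. Suppose that the $k$th state is added in phase $j$, and let $l=|C_{j-1}|<k$. By (G), the set $C_{j-1}$ also results from $l$ greedy $(j-1)$-steps applied to $\emptyset$. So $A=B_{j,l}(\omega)$, where $B_{j,l}(\omega)$ is built from $\emptyset$ by $l$ greedy $(j-1)$-steps followed by $k-l$ greedy $j$-steps. (For $j=0$, only $l=0$ occurs.) Thus, whatever the run, $A$ is one of at most $n(H+1)$ stopping sets.

By (G) and (H1), every $a\in A\cap C_j$ satisfies $h^A(s,a,j)\ge\theta_j$. Moreover $A\subseteq C_j$, unless $j=J$ and $d\in C_J\subseteq A$. Hence
\begin{equation}\label{eq:theta}
\theta_j\le h^A(s,d,j)\ \text{ if }d\in A,\qquad\quad
\theta_j\le\min_{a\in A}h^A(s,a,j)\ \text{ if }d\notin A .
\end{equation}

\medskip\noindent\emph{Step 3: separating the rows inside and outside $A$.}
Fix $\omega$, $j$ and $l$, so that $A=B_{j,l}(\omega)$ is fixed. Let $E_{j,l}$ be the event that $J\le\tau$, the $k$th state is added in phase $j$, and $|C_{j-1}|=l$. We claim that
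\begin{equation}\label{eq:split}
\Pr\nolimits_\omega(E_{j,l})\le(H+1)\,n^2\sum_{i=0}^{\tau}\sum_{y\in S}h^A(s,y,i)\;h^{S\setminus A}(y,d,\tau-i).
\end{equation}
If $d\in A$, this follows from~\eqref{eq:level} and~\eqref{eq:theta}, using only the term $(i,y)=(j,d)$.

Now let $d\notin A$, and put $c=\min_{a\in A}h^A(s,a,j)$. On $E_{j,l}$ we have $j\le J$, $\theta_j\le c$, and $X_0,\dots,X_{j-1}\in A$. The runs in $E_{j,l}$ that avoid $A$ at all the times $j,\dots,J$ have probability at most
\[
\sum_{y\notin A}h^A(s,y,j)\;h^{S\setminus A}(y,d,\tau-j).
\]
This is covered by the terms with $i=j$ in~\eqref{eq:split}. Every other run in $E_{j,l}$ makes its last visit to $A$ before time $J$ at some time $i-1\ge j$. The event $\{\theta_j\le c\}$ is decided by time $j$. So by~\eqref{eq:level}, these runs have probability at most
\[
(H+1)\,n\,c\sum_{i=j+1}^{\tau}\ \sum_{a\in A}\ \sum_{y\notin A}\omega_a(y)\;h^{S\setminus A}(y,d,\tau-i).
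\]
For $i>j$, (H1) and (H2) give $c\,\omega_a(y)\le h^A(s,a,j)\,\omega_a(y)\le h^A(s,y,i)$. The last display is therefore covered by the terms with $i>j$. This proves~\eqref{eq:split}.

\medskip\noindent\emph{Step 4: averaging.}
Fix a set $A$. The variable $\one\{B_{j,l}(\omega)=A\}\,h^A_\omega(s,y,i)$ depends only on the rows $\omega_A$. It is therefore independent of the model $(\omega'_A,\omega_{S\setminus A})$. That model has law $P$, and its value of $h(y,d,\tau-i)$ is at least $h^{S\setminus A}_\omega(y,d,\tau-i)$. Furthermore,
\[
\sum_A\E\bigl[\one\{B_{j,l}(\omega)=A\}\,h^A_\omega(s,y,i)\bigr]\le Z(s,y,i).
\]
Using~\eqref{eq:split} and summing over $A$, $j$ and $l$, we obtain
\[
\E\bigl[\one\{J\le\tau\}\,F(\omega^k)\bigr]\le n^3(H+1)^2\sum_{i=0}^\tau\sum_{y\in S}Z(s,y,i)\;\E_P\bigl[h(y,d,\tau-i)\,F\bigr].
\]
Terms with $Z(y,d,\tau-i)=0$ vanish. In the others, Lemma~\ref{lem:triangle} gives $Z(s,y,i)\le n^2Z(s,d,\tau)/Z(y,d,\tau-i)$. The right-hand side is thus at most $n^5(H+1)^2Z(s,d,\tau)\E_P[WF]$. Dividing by $\Pr(J\le\tau)=Z(s,d,\tau)$ completes the proof.
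\end{proof}

For a positive weight $U$ and a function $\varphi$ of the model, define
\[
\mathcal V_U(\varphi)=\min_{c\in\mathbb R}\E_P[U(\varphi-c)^2],\qquad
\mathcal D_U(\varphi)=\sum_{x\in S}\min_{\psi_x}\E_P[U(\varphi-\psi_x)^2],
\]
where $\psi_x$ ranges over the functions that do not depend on row $x$. Let $\pi$ be the probability distribution proportional to $UP$. After division by $\E_PU$, the first quantity is the variance of $\varphi$ under $\pi$. The second becomes the sum over $x$ of its expected conditional variances given all rows except $x$.

\begin{proposition}\label{prop:poincare}
If $W/K\le U\le KW$, then $\mathcal V_U(\varphi)\le4K^2n^8(H+1)^3\,\mathcal D_U(\varphi)$ for every $\varphi$.
\end{proposition}

\begin{proof}
Both $\mathcal V_U$ and $\mathcal D_U$ are monotone and homogeneous in $U$, so it suffices to treat $U=W$ and $K=1$. Choose minimisers $\psi_x$ and put $D=\sum_x(\varphi-\psi_x)^2$, so that $\E_P[WD]=\mathcal D_W(\varphi)$.

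Fix $(y,\tau)\in\mathcal I$, and take the models $\omega^0=\omega,\dots,\omega^n=\omega'$ that Proposition~\ref{prop:order} provides for this pair. Two consecutive models differ in at most one row $x$, so $\psi_x$ takes the same value on both. Hence
\[
\bigl(\varphi(\omega^k)-\varphi(\omega^{k-1})\bigr)^2\le2D(\omega^k)+2D(\omega^{k-1}).
\]
By Jensen's inequality, the Cauchy--Schwarz inequality and Proposition~\ref{prop:order},
\[
\E_P\Bigl[\frac{h(y,d,\tau)}{Z(y,d,\tau)}\,(\varphi-\E_P\varphi)^2\Bigr]
\le\E\bigl[(\varphi(\omega)-\varphi(\omega'))^2\bigr]
\le4n^2\cdot n^5(H+1)^2\,\mathcal D_W(\varphi).
\]
It remains to sum over the at most $n(H+1)$ pairs in $\mathcal I$.
\end{proof}

Let $N(x)=\{y\ne x:p(x,y)>0\}$, and define the probability density
\[
\rho_x(\omega_x)=\frac1{1+|N(x)|}\Bigl(1+\sum_{y\in N(x)}\frac{\omega_x(y)}{p(x,y)}\Bigr)
\]
relative to $P_x$. Operations (i)--(iii) allow us to evaluate it and to sample from $\rho_xP_x$. Write $\E_x$ for the average over row $x$ under $P_x$, with the other rows fixed.

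\begin{lemma}\label{lem:row}
Let $x,z\in S$ and $\tau\le H$. Then $h(z,d,\tau)\le nH\rho_x\,\E_xh(z,d,\tau)$. If $x\ne d$ and $\tau\ge1$, then also
\begin{equation}\label{eq:crude}
\frac{Z(x,d,\tau)}{H}\le\sum_{y\in N(x)}p(x,y)\,Z(y,d,\tau-1)\le n^3Z(x,d,\tau).
\end{equation}
\end{lemma}

\begin{proof}
Decomposing a run at its last visit to $x$ before reaching $d$, if there is one, gives almost surely
\begin{equation}\label{eq:lastexit}
h(z,d,\tau)\le h^{S\setminus\{x\}}(z,d,\tau)+\sum_{j<\tau}\sum_{y\in N(x)}h(z,x,j)\;\omega_x(y)\;h^{S\setminus\{x\}}(y,d,\tau-j-1).
\end{equation}
By (H1) and (H2), each term on the right is at most $h(z,d,\tau)$, and row $x$ enters only through the factors $\omega_x(y)$. So the first term is at most $\E_xh(z,d,\tau)$, and the term $(j,y)$ is at most $\frac{\omega_x(y)}{p(x,y)}\E_xh(z,d,\tau)$. Summing proves the first claim.

For $z=x\ne d$, the first term of~\eqref{eq:lastexit} is zero, and taking expectations gives the left inequality of~\eqref{eq:crude}. The right inequality follows from Lemma~\ref{lem:triangle}, since $p(x,y)=Z(x,y,1)$ for $y\ne x$.
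\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:mixture}}]
We know that $Z(d,d,\tau)=1$, and that $Z(x,d,0)=0$ for $x\ne d$. So~\eqref{eq:crude} determines $\mathcal I$ recursively. If $(s,H)\notin\mathcal I$, we return zero. Put $K=2\max(H,n^3)$.

\medskip\noindent\emph{Sampling.}
Suppose for now that we have numbers $\widetilde Z(y,\tau)$ within a factor $K$ of $Z(y,d,\tau)$ for all $(y,\tau)\in\mathcal I$, with $\widetilde Z(d,0)=1$. Define $U$ as in~\eqref{eq:W} with these denominators, and let $\pi$ be proportional to $UP$. The weight $U$ can be evaluated by backward recursion, using operation (iii).

Consider the following Markov chain on models. With probability $\frac12$ it stays put. Otherwise it chooses $x$ uniformly, and obtains $\omega'$ from the current model $\omega$ by redrawing row $x$ from $\rho_xP_x$. It accepts $\omega'$ with probability
\[
\min\Bigl\{1,\ \frac{U(\omega')\,\rho_x(\omega_x)}{U(\omega)\,\rho_x(\omega'_x)}\Bigr\}.
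\]
This chain is lazy and reversible with respect to $\pi$. Given the other rows, row $x$ has density $w=U/\E_xU$ under $\pi$, relative to $P_x$. Lemma~\ref{lem:row} gives $w\le nH\rho_x$. An accepted move of row $x$ from $a$ to $a'$ therefore has density
\[
\min\Bigl\{\rho_x(a'),\ w(a')\,\frac{\rho_x(a)}{w(a)}\Bigr\}\ge\frac{w(a')}{nH}.
\]
Consequently the Dirichlet form of the chain is at least $\mathcal D_U(\varphi)/(2n^2H\,\E_PU)$. By Proposition~\ref{prop:poincare}, its spectral gap is at least
\[
\gamma=\bigl(8K^2n^{10}(H+1)^4\bigr)^{-1}.
\]
Start the chain from $P$. Since $U\ge1$ and $\E_PU\le K|\mathcal I|$, the density of $P$ relative to $\pi$ is at most $K|\mathcal I|$. After $m$ steps, the total variation distance from $\pi$ is thus at most $\sqrt{K|\mathcal I|}\,(1-\gamma)^m$.

\medskip\noindent\emph{Refining the estimates.}
For $(y,\tau)\in\mathcal I$, the function $F_{y,\tau}=h(y,d,\tau)/(\widetilde Z(y,\tau)\,U)$ takes values in $[0,1]$, and
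\[
\E_\pi F_{y,\tau}=\frac{Z(y,d,\tau)}{\widetilde Z(y,\tau)\,\E_PU}\ge\frac1{K^2|\mathcal I|},\qquad
Z(y,d,\tau)=\widetilde Z(y,\tau)\,\frac{\E_\pi F_{y,\tau}}{\E_\pi F_{d,0}} .
\]
Estimate each of these means to additive error $\varepsilon/(10K^2|\mathcal I|)$, by averaging over independent runs of the chain. By the mixing bound and Hoeffding's inequality, polynomially many runs of polynomial length suffice, with total failure probability at most $\delta/H$. The resulting ratios estimate every $Z(y,d,\tau)$ with relative error at most $\varepsilon/2$.

\medskip\noindent\emph{Obtaining the initial estimates.}
Apply this procedure with the horizons $1,2,\dots,H$ in turn. The values for $\tau=0$ are known exactly. Once those for all smaller $\tau$ are known within a factor of two, the middle expression of~\eqref{eq:crude} gives those for the next $\tau$ within a factor $K$. This is what the next round needs. All $H$ rounds succeed with probability at least $1-\delta$, and the last one yields the required estimate.
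\end{proof}

\subsection{Continuous-time proofs.}\label{sec:ctproof}

Given an interval CTMC with exit rates at most $q$, and an integer $H\ge1$, put $\Delta=T/H$ and $\sigma=\Delta/(1+q\Delta)$. Its \emph{discretisation} moves from $x$ to $y\ne x$ with probability $\sigma r_y$, where $r_y$ is chosen from the interval of that transition, and otherwise stays in $x$.

\begin{lemma}\label{lem:disc}
Let $\varepsilon,\zeta\in(0,1)$, let $m\ge\max\{2eqT,\log_2(1/\zeta)\}$ be an integer, and let $H\ge4m^2/\varepsilon$. Then the discretisation satisfies
\[
(1-\varepsilon)\,h(s,d,H)\le V_T(s)\le(1+\varepsilon)\,h(s,d,H)+\zeta .
\]
\end{lemma}

\begin{proof}
Let $\Phi v(x)=v(x)+q^{-1}\max_r\sum_{y\neq x}r_y(v(y)-v(x))$. This operator is a maximum of stochastic matrices, so it is monotone, positively homogeneous, and non-expansive in the maximum norm. By~\eqref{eq:ode}, $Y(\tau)=e^{q\tau}V_\tau$ satisfies $Y(\tau)=\one_d+q\int_0^\tau\Phi Y$. Define its Euler and Picard approximations by
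\[
Y_0=\one_d,\quad Y_{k+1}=Y_k+q\Delta\,\Phi Y_k,\qquad\quad
Y^{(0)}(\tau)=\one_d,\quad Y^{(j+1)}(\tau)=\one_d+q\int_0^\tau\Phi Y^{(j)} .
\]
The backward recursion for $h$ shows that $Y_k=(1+q\Delta)^k\,h(\cdot,d,k)$. The functions $Y$ and $Y^{(j)}$ are non-negative and non-decreasing in $\tau$. Induction on $k$ in the first case, and on $j$ in the others, gives
\[
Y_k\le Y(k\Delta),\qquad Y^{(j)}(k\Delta)\le Y_{k+j},\qquad Y^{(j)}(c\tau)\le c^jY^{(j)}(\tau)\quad(c\ge1).
\]
For the middle inequality, the induction step is $Y^{(j+1)}(k\Delta)\le\one_d+q\Delta\sum_{l=1}^k\Phi Y_{l+j}\le Y_{k+j+1}$. Non-expansiveness gives $\|Y^{(j)}(\tau)-Y^{(j-1)}(\tau)\|_\infty\le(q\tau)^j/j!$, and $Y^{(j)}$ converges to $Y$. Taking $c=H/(H-m)$, we conclude that
\[
Y_H\le Y(T)\le c^mY_H+\sum_{j>m}\frac{(qT)^j}{j!}.
\]
Now multiply by $e^{-qT}$. The last term becomes a Poisson tail, which is at most $(eqT/m)^m\le2^{-m}\le\zeta$. The factor $e^{-qT}(1+q\Delta)^H$ lies between $1-(qT)^2/(2H)\ge1-\varepsilon$ and $1$. Finally, $c^m\le(1-m^2/H)^{-1}\le1+\varepsilon$.
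\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:precise}}]
If no path from $s$ to $d$ consists of rates with positive means, then $\mathrm{Risk}=0$. Otherwise take a simple such path, with $k<n$ transitions. Given the rates, the run follows it within time $T$ with probability at least $e^{-qT}T^k/k!$ times the product of its rates. By independence,
\begin{equation}\label{eq:lower}
\mathrm{Risk}\ge e^{-qT}\min(1,r_{\min}T)^n/n! .
\end{equation}
Apply Lemma~\ref{lem:disc} to point intervals, with $\zeta$ equal to $\varepsilon$ times this lower bound, and take expectations. For an $H$ of polynomial size, $Z(s,d,H)$ then approximates $\mathrm{Risk}$ with relative error $O(\varepsilon)$.

The discretisation is a precise model with independent rows. Its posterior means are ratios of moments of the form $\E[(1-\sigma\sum_y\lambda_{xy})^{k_0}\prod_y(\sigma\lambda_{xy})^{k_y}]$, of total degree at most $H+1$. Such a moment is $k_0!$ times the coefficient of $t^{k_0}$ in
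\[
e^t\prod_{y\ne x}\ \sum_{i\ge0}\E\bigl[(\sigma\lambda_{xy})^{k_y+i}\bigr]\frac{(-t)^i}{i!},
\]
so it can be computed in polynomial time. Theorem~\ref{thm:particle} and a rescaling of $\varepsilon$ finish the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:robust}}]
(a) The shared rates have polynomially many combinations of intervals. It suffices to approximate the conditional value for each combination, with a correspondingly smaller $\delta$, and to take the weighted sum. Each conditional discretisation has independent rows.

For $y\ne x$, the value $\omega_x(y)$ is $\sigma$ times the upper endpoint of one interval. So operations (i) and (ii) amount to averaging and reweighting one list, and (iii) to choosing endpoints. Setting all rates to their upper endpoints shows that the conditional value is either zero or satisfies~\eqref{eq:lower}, with $r_{\min}$ the smallest positive expected upper endpoint. We conclude by Lemma~\ref{lem:disc} and Theorem~\ref{thm:mixture}, as in the previous proof.

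(b) For each rate, draw an independent uniform variable on $(0,1)$. Use it to select both the interval and the corresponding quantile of the chosen posterior. The rates then have the chosen posteriors and almost surely lie in their intervals. Keeping them constant is one of the choices over which $V_T(s)$ maximises, and it is the only choice when the intervals are points.
\end{proof}

\subsection{Hardness proofs.}\label{sec:hardproof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:hard}}]
We reduce from vertex cover, satisfiability and directed Hamiltonian path~\cite{gj}. The symbol $\bot$ denotes an absorbing state other than $d$.

\medskip\noindent(b) Take a graph with $\nu$ vertices and $\mu\ge1$ edges, and an integer $k\le\nu$. Let $\beta=2^{-L}$, for an integer $L$ chosen below. The states are $s$, $d$, the edges and the vertices.
\begin{itemize}
\item The state $s$ moves to a uniformly chosen edge.
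\item The row of an edge is a sure move to one of its endpoints, selected by a fair coin.
\item The row of a vertex is a sure move to $s$ with probability $\beta$, and a sure move to $d$ otherwise.
\end{itemize}
Call $\omega$ \emph{good} if every selected endpoint moves to $s$. The vertices that move to $s$ then form a cover. If a cover of size at most $k$ exists, then $P(\text{good})\ge2^{-\mu}\beta^k$. If none exists, then $P(\text{good})\le2^\nu\beta^{k+1}$.

A good model never fails. In any other model, each round of three steps from $s$ fails with probability at least $1/\mu$. For $H=3\mu L(k+1)$, it follows that
\[
P(\text{good})\le1-Z(s,d,H)\le P(\text{good})+\beta^{k+1}.
\]
The two cases differ by a factor of at least $2^{L-\mu-\nu-1}$, which exceeds any given constant for $L=\mu+\nu+O(1)$.

\medskip\noindent(a) In the same construction, replace $d$ by $\bot$ in the rows of the vertices. Let $s$ move to $d$ with probability $\alpha=\beta^{k+1}/\mu$, and otherwise to a uniformly chosen edge. A good model reaches $d$ within $H=3/\alpha$ steps with probability at least $1-(1-\alpha)^{1/\alpha}\ge\frac12$. Any other model visits $s$ at most $\mu$ times in expectation, so it ever reaches $d$ with probability at most $\mu\alpha=\beta^{k+1}$. The gap from (b) persists up to a factor of two, both for this $H$ and for $H=\infty$.

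\medskip\noindent(c) Given a formula in conjunctive normal form, build an acyclic graph from $s$ to $d$ as a series of blocks, one for each variable and one for each clause. A clause block has parallel branches, each consisting of one state for one of its literal occurrences. A variable block has a branch for each truth value. That branch passes through a copy of every literal occurrence that the value falsifies.

Pair each occurrence with its copy, and let an independent fair coin for each pair decide which of the two moves to $\bot$. All other states, except $d$ and $\bot$, move to a uniformly chosen successor. Then $Z(s,d,n)>0$ exactly when some path from $s$ to $d$ uses at most one state of each pair. This holds exactly when the formula is satisfiable.

\medskip\noindent(d) Take a directed graph with $\nu\ge2$ vertices and a start vertex $s$. For each vertex $v$, create states $v$ and $v'$. The row of $v$ is a sure move to $d$ with probability $1/\nu$, and a sure move to $v'$ otherwise. Each candidate law for the row of $v'$ prescribes one sure move, either to $\bot$ or to an out-neighbour of $v$.

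If following the chosen moves from $s$ meets $\ell$ distinct vertices, then $Z(s,d,2\nu)=1-(1-1/\nu)^\ell$. The value $\ell=\nu$ is attainable exactly when a Hamiltonian path starts at $s$. The values of $Z$ for $\ell=\nu$ and for $\ell<\nu$ differ by a factor of at least $1+1/(e\nu)$. Joining $N$ independent copies in series, with $H=2\nu N$, raises the maximum to the power $N$. Taking $N=O(\nu)$ gives any constant gap.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{baier} C. Baier, B. Haverkort, H. Hermanns and J.-P. Katoen. Model-checking algorithms for continuous-time Markov chains. \emph{IEEE Trans. Software Eng.} 29, 2003.

\bibitem{zhao} X. Zhao, S. Gerasimou, R. Calinescu, C. Imrie, V. Robu and D. Flynn. Bayesian learning for the robust verification of autonomous robots. \emph{Communications Engineering} 3, 2024. arXiv:2303.08476.

\bibitem{ffg} W. Feng, Y. Fu and H. Guo. Approximating two-terminal network reliability. arXiv:2608.02523, 2026.

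\bibitem{ferson} S. Ferson, V. Kreinovich, L. Ginzburg, D. S. Myers and K. Sentz. Constructing probability boxes and Dempster--Shafer structures. Sandia National Laboratories, 2003.

\bibitem{miller} B. L. Miller. Finite state continuous time Markov decision processes with a finite planning horizon. \emph{SIAM J. Control} 6, 1968.

\bibitem{fact} R. Calinescu, C. Ghezzi, K. Johnson, M. Pezz\`e, Y. Rafiq and G. Tamburrelli. Formal verification with confidence intervals to establish quality of service properties of software systems. \emph{IEEE Trans. Reliability} 65, 2016.

\bibitem{badings} T. Badings, N. Jansen, S. Junges, M. Stoelinga and M. Volk. Sampling-based verification of CTMCs with uncertain rates. In \emph{CAV}, 2022.

\bibitem{molyneux} G. W. Molyneux, V. B. Wijesuriya and A. Abate. Bayesian verification of chemical reaction networks. arXiv:2004.11321, 2020.

\bibitem{junges} S. Junges, J.-P. Katoen, G. A. P\'erez and T. Winkler. The complexity of reachability in parametric Markov decision processes. \emph{J. Comput. Syst. Sci.} 119, 2021.

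\bibitem{shah} P. Shahabuddin. Importance sampling for the simulation of highly reliable Markovian systems. \emph{Management Science} 40, 1994.

\bibitem{jegourel} C. Jegourel, A. Legay and S. Sedwards. Importance splitting for statistical model checking rare properties. In \emph{CAV}, 2013.

\bibitem{chenliu} X. Chen and K. Liu. An FPRAS for counting common bases of two matroids. arXiv:2610.06724, 2026.

\bibitem{valiant} L. G. Valiant. The complexity of enumeration and reliability problems. \emph{SIAM J. Comput.} 8, 1979.

\bibitem{jsv} M. Jerrum, A. Sinclair and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. \emph{J. ACM} 51, 2004.

\bibitem{delmoral} P. Del Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.

\bibitem{veach} E. Veach and L. J. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. In \emph{SIGGRAPH}, 1995.

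\bibitem{osss} R. O'Donnell, M. Saks, O. Schramm and R. A. Servedio. Every decision tree has an influential variable. In \emph{FOCS}, 2005.

\bibitem{sinclair} A. Sinclair. Improved bounds for mixing rates of Markov chains and multicommodity flow. \emph{Combin. Probab. Comput.} 1, 1992.

\bibitem{hs} R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. \emph{J. Stat. Phys.} 46, 1987.

\bibitem{mt} K. L. Mengersen and R. L. Tweedie. Rates of convergence of the Hastings and Metropolis algorithms. \emph{Ann. Statist.} 24, 1996.

\bibitem{gj} M. R. Garey and D. S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\end{thebibliography}

\end{document}
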